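\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\title{System identification in dynamical sampling by interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{2020 Mathematics Subject Classification: 94A20, 94A12, 41A05.\\
\indent Key words. Dynamical sampling, system identification, Lagrange interpolation.}

\begin{document}

\begin{abstract}
We consider an unknown state $x\in\ell^2(\Z)$ that evolves by repeated
convolution with an unknown filter $a\in\ell^1(\Z)$ and is observed only on
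$m\Z$. A theorem of Tang states that $a$ and $x$ can be recovered from the
first $2m$ time levels, provided that $\hat a$ is known to be real, even and
strictly decreasing on $[0,\frac12]$, and $\hat x\neq0$ almost everywhere. We
give a short, self-contained proof in which one interpolation polynomial
identifies the filter and the state together. It uses no Hankel matrix, no
minimal polynomial and no separate recovery theorem for $x$. Explicit
reconstruction formulas follow in a few more lines. For the same class of
filters, we also find the exact condition on $x$ under which the samples
determine the pair $(a,x)$, and we show by example that $2m-1$ time levels are
not enough in general.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The dynamical sampling problem}
A field that evolves in time, such as a diffusing temperature, can be measured
many times by the same sensors. One may therefore hope to use fewer sensors
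than a single measurement would require. This idea goes back to Lu and Vetterli
\cite{LV09} and is the subject of dynamical sampling; see \cite{ACKM25} for a
survey. When the evolution is a known convolution on $\ell^2(\Z)$, the recovery
of the initial state was studied by Aldroubi, Davis and Krishtal \cite{ADK15}.
In system identification the evolution is unknown as well, and it has to be
found from the same samples.

\subsection{Problem statement}
Fix an integer $m\geq1$. For a filter $a\in\ell^1(\Z)$ and a state
$x\in\ell^2(\Z)$, the samples of the pair $(a,x)$ at time $l$ are
\begin{equation}\label{samples}
y_l(k)=(a^l*x)(mk),\qquad k\in\Z,
\end{equation}
where $a^l$ is the $l$-fold convolution power of $a$ and $a^0*x=x$. The
question is the following.

\vspace{2mm}
\textit{When do $y_0,\dots,y_{N-1}$ determine both $a$ and $x$?}
\vspace{2mm}

Aldroubi and Krishtal \cite{AK16} treated the analogous problem on a finite
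cyclic group by means of Krylov subspaces and their annihilating polynomials.
On $\Z$, Tang \cite[Section 2]{T17} proved that $N\geq2m$ suffices if $a$ is a
low pass filter and $\hat x\neq0$ almost everywhere. At each frequency, that
proof factors a Hankel matrix of the data into Vandermonde and diagonal
matrices and computes its rank. It then shows that the solution of a Hankel
system gives the minimal polynomial of a diagonal matrix, and sorts the roots
of this polynomial to obtain $\hat a$. For the recovery of $x$ it refers to
\cite{ADK15}. Later treatments of Prony's method in dynamical sampling also
work with Hankel factorizations or minimal annihilating polynomials; see
\cite[Lemma 3.1]{BH23}, \cite[Theorem 2.3]{KP24} and \cite[Section IV]{CHWY26}.

In this paper we compare two pairs $(a,x)$ and $(b,z)$ with the same samples.
At each frequency only $2m$ values of $\hat a$ and $\hat b$ are involved, so a
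polynomial of degree less than $2m$ can single out any one of them. This gives
the identity \eqref{key} below, from which both $a=b$ and $x=z$ can be read
off.

The ingredients are not new. The reduction to aliased frequencies, and the
observation that a low pass filter separates them, are in \cite{ADK15}. Sorting
by monotonicity is used in \cite{AK16,T17}. The count of $2m$ values is the
standard uniqueness argument of sparse recovery \cite[Section 2.2]{FR13}.
Isolating a node by a Lagrange polynomial is a classical device from Gaussian
quadrature \cite[Section 3.4]{S75}, and a similar polynomial appears in
\cite[Lemma 2.5]{KP24}. Our contribution is to show that this one step replaces
all of the matrix analysis and the separate recovery of $x$. It also leads to
the sharp condition on $x$ in Theorem \ref{sharp}, which we have not seen
stated before.

\subsection{Notations}
Let $\T=\R/\Z$, and let $|\omega|\in[0,\frac12]$ be the distance from
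$\omega\in\T$ to $0$. The Fourier transform of $u\in\ell^2(\Z)$ is
$\hat u(\omega)=\sum_n u(n)e^{-2\pi in\omega}\in L^2(\T)$. For $\xi\in\T$, the
$m$ frequencies aliased to $\xi$ form the set
\[
F_\xi=\{\omega\in\T: m\omega=\xi\}
=\Big\{\frac{\xi+j}{m}: j=0,\dots,m-1\Big\}.
\]
The map $\omega\mapsto m\omega$ preserves null sets under images and preimages.
Hence a property holds for almost every $\omega$ if and only if it holds on all
of $F_\xi$ for almost every $\xi$.

\begin{definition}
A \emph{low pass filter} is a sequence $a\in\ell^1(\Z)$ such that $\hat a$ is
real, even and strictly decreasing on $[0,\frac12]$. We write $X$ for the set
of $x\in\ell^2(\Z)$ such that $\hat x\neq0$ almost everywhere.
\end{definition}

Section \ref{noisefree} contains the proof of Tang's theorem and the
reconstruction formulas. Section \ref{sharpness}, which is not needed for that
proof, examines the assumptions on $x$ and $N$. Section \ref{conclusion}
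concludes.

\section{Noise-free recovery}\label{noisefree}

We begin with the Poisson summation formula and include its proof.

\begin{lemma}
Let $a\in\ell^1(\Z)$, $x\in\ell^2(\Z)$ and $l\geq0$. For almost every
$\xi\in\T$,
\begin{equation}\label{poisson}
m\,\hat y_l(\xi)=\sum_{\omega\in F_\xi}\hat a(\omega)^l\,\hat x(\omega).
\end{equation}
\end{lemma}

\begin{proof}
The sum $\sum_{\omega\in F_\xi}e^{-2\pi in\omega}$ equals $me^{-2\pi ik\xi}$ if
$n=mk$, and vanishes if $m\nmid n$. Thus
$\sum_{\omega\in F_\xi}\hat u(\omega)=m\sum_k u(mk)e^{-2\pi ik\xi}$ for finitely
supported $u$. Both sides are bounded linear maps from $\ell^2(\Z)$ to
$L^2(\T)$, so the identity extends to $u=a^l*x$.
\end{proof}

\begin{theorem}[Tang \cite{T17}]\label{main}
Let $a$ be a low pass filter, $x\in X$ and $N\geq2m$. Then $a$ and $x$ can be
recovered from $y_0,\dots,y_{N-1}$: if a low pass filter $b$ and a state
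$z\in\ell^2(\Z)$ have the same samples at these times, then $b=a$ and $z=x$.
\end{theorem}

\begin{proof}
Fix $\xi\neq0,\frac12$ at which \eqref{poisson} holds for both pairs and all
$l<2m$. Since $\xi\neq-\xi$, the set $F_\xi$ does not contain both $\omega$ and
$-\omega$. We can therefore list its points so that
$|\omega_1|<\dots<|\omega_m|$. Put $\alpha_j=\hat a(\omega_j)$ and
$\beta_j=\hat b(\omega_j)$. As both filters are low pass,
\begin{equation}\label{order}
\alpha_1>\dots>\alpha_m\qquad\text{and}\qquad\beta_1>\dots>\beta_m .
\end{equation}
The samples agree, so \eqref{poisson} and linearity give
\[
\sum_{j=1}^m f(\alpha_j)\,\hat x(\omega_j)
=\sum_{j=1}^m f(\beta_j)\,\hat z(\omega_j)
\]
for every polynomial $f$ of degree less than $2m$. The set
$S=\{\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m\}$ has at most $2m$
elements, so for each $k$ we may take
$f(t)=\prod_{s\in S\setminus\{\alpha_k\}}\frac{t-s}{\alpha_k-s}$. This
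polynomial is $1$ at $\alpha_k$ and $0$ on the rest of $S$. Hence
\begin{equation}\label{key}
\hat x(\omega_k)=\sum_{j:\ \beta_j=\alpha_k}\hat z(\omega_j),
\qquad k=1,\dots,m.
\end{equation}

Now we use $x\in X$. For almost every $\xi$, none of the left sides in
\eqref{key} is zero, so none of the sums is empty. Thus every $\alpha_k$ is one
of the $\beta_j$. By \eqref{order} this forces $\alpha_k=\beta_k$ for all $k$,
and then \eqref{key} reads $\hat x(\omega_k)=\hat z(\omega_k)$. Therefore
$\hat a=\hat b$ and $\hat x=\hat z$ almost everywhere.
\end{proof}

\begin{remark}
In \cite{T17}, $m$ is taken to be odd and $a$ is normalized so that
$|\hat a|\leq\hat a(0)=1$. Neither convention is needed here.
\end{remark}

Interpolation also shows how to compute the pair. Algorithm \ref{algo} is
Prony's method, as in \cite{AK16,T17}, together with a formula for $\hat x$.
Its justification needs no rank computation, because any nonzero solution in
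Step 2 will do. Such a solution exists, since that step imposes $m$ homogeneous
linear conditions on $m+1$ coefficients.

\begin{algorithm}[H]
\caption{Recovery of the filter and the state}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\xi\neq0,\frac12$ and $\hat y_0(\xi),\dots,\hat y_{2m-1}(\xi)$.
\STATE Define a linear functional $\Lambda$ on polynomials of degree less than
$2m$ by $\Lambda(t^l)=m\,\hat y_l(\xi)$.
\STATE Choose a polynomial $q\neq0$ of degree at most $m$ with
$\Lambda(t^lq)=0$ for $l=0,\dots,m-1$.
\ENSURE The roots $r_1>\dots>r_m$ of $q$, and the numbers
$c_k=\Lambda\big(\prod_{j\neq k}\frac{t-r_j}{r_k-r_j}\big)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{formulas}
Let $a$ be a low pass filter and $x\in X$. For almost every $\xi$, the
polynomial $q$ in Algorithm \ref{algo} has $m$ distinct real roots, and
\[
\hat a(\omega_k)=r_k,\qquad \hat x(\omega_k)=c_k,\qquad k=1,\dots,m,
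\]
where $F_\xi$ is listed so that $|\omega_1|<\dots<|\omega_m|$.
\end{proposition}

\begin{proof}
With $\alpha_j=\hat a(\omega_j)$, formula \eqref{poisson} says that
$\Lambda(f)=\sum_jf(\alpha_j)\hat x(\omega_j)$. The polynomial
$p_k(t)=\prod_{j\neq k}\frac{t-\alpha_j}{\alpha_k-\alpha_j}$ has degree $m-1$,
so
\[
0=\Lambda(p_kq)=q(\alpha_k)\,\hat x(\omega_k)
\qquad\text{and}\qquad
\Lambda(p_k)=\hat x(\omega_k).
\]
Since $\hat x(\omega_k)\neq0$, the first identity shows that
$\alpha_1>\dots>\alpha_m$ are the roots of $q$. The second then gives
$c_k=\hat x(\omega_k)$.
\end{proof}

Thus $\hat a$ and $\hat x$ are obtained almost everywhere, and Fourier
inversion gives $a$ and $x$.

\section{Sharpness of the assumptions}\label{sharpness}

We derived \eqref{key} before using $x\in X$. Together with the continuity of
$\hat a$ and $\hat b$, it tells us exactly which states allow identification.

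\begin{theorem}\label{sharp}
Let $a$ be a low pass filter, $x\in\ell^2(\Z)$ and $N\geq2m$. The following are
equivalent.
\begin{enumerate}
\item No other pair consisting of a low pass filter and a state in $\ell^2(\Z)$
has the samples $y_0,\dots,y_{N-1}$.
\item There is no nonempty open interval $I\subset(0,\frac12)$ such that
$\hat x=0$ almost everywhere on $I\cup(-I)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (2), and let $(b,z)$ be a pair as in (1) with the same samples as
$(a,x)$. The function
\[
R(\omega)=\prod_{j=0}^{m-1}\Big(\hat a(\omega)-\hat b\big(\omega+\tfrac jm\big)\Big)
\]
is continuous and even. If $R(\omega_k)\neq0$, the sum in \eqref{key} is empty,
so $R\hat x=0$ almost everywhere. If $R$ were not identically zero, it would
have no zero on some set $I\cup(-I)$, contrary to (2). Hence $R\equiv0$. This
says that every $\alpha_k$ is one of the $\beta_j$, and the proof of Theorem
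\ref{main} ends as before.

Conversely, suppose that $\hat x=0$ almost everywhere on $I\cup(-I)$. Pick
$\eta\in I$ and put $c=\hat a(\eta)$. Choose a smooth even function
$\phi:\T\to[0,\frac12]$ that vanishes outside $I\cup(-I)$, satisfies
$\phi(\eta)=\frac12$, is nondecreasing on $[0,\eta]$ and is nonincreasing on
$[\eta,\frac12]$. Define $b$ by
\[
\hat b=c+(1-\phi)(\hat a-c).
\]
Then $\hat b$ is real and even, and $b\in\ell^1(\Z)$ because $\phi$ has
summable Fourier coefficients. On $[0,\eta]$, the function $\hat b-c$ is a
positive nonincreasing function times a nonnegative strictly decreasing one. On
$[\eta,\frac12]$, the function $c-\hat b$ is a positive nondecreasing function
times a nonnegative strictly increasing one. So $b$ is a low pass filter. It
differs from $a$, since $\phi\cdot(\hat a-c)\neq0$ on a punctured neighborhood
of $\eta$. However, $\hat b^l\hat x=\hat a^l\hat x$ almost everywhere for every
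$l$, so $(b,x)$ and $(a,x)$ have the same samples at all times.
\end{proof}

For example, condition (2) allows $\hat x$ to vanish on all of $(-\frac12,0)$,
provided that it is nonzero almost everywhere on $(0,\frac12)$. Next we show
that the bound $2m$ in Theorem \ref{main} cannot be lowered, even for finitely
supported filters and states.

\begin{proposition}\label{lower}
Let $a$ and $b$ be the low pass filters with $\hat a(\omega)=\cos2\pi\omega$
and $\hat b=\frac12(1+\hat a)$. For every $m\geq1$ there are finitely supported
$x,z\in X$ such that $(a,x)$ and $(b,z)$ have the same samples at times
$0,\dots,2m-2$.
\end{proposition}

\begin{proof}
For $0\leq j<m$, put $t_j(\omega)=\hat a(\omega+\frac jm)$ and
$t_{m+j}(\omega)=\hat b(\omega+\frac jm)$. These are $2m$ distinct trigonometric
polynomials: the two groups have different means, and within a group the
coefficients of $e^{2\pi i\omega}$ differ. Let
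\[
D_n=\prod_{j\neq n}(t_n-t_j),\qquad W=\prod_{n=0}^{2m-1}D_n,\qquad
\hat x=\frac{W}{D_0},\qquad \hat z=-\frac{W}{D_m}.
\]
Both $\hat x$ and $\hat z$ are nonzero trigonometric polynomials, so $x$ and
$z$ are finitely supported and lie in $X$. Translation by $\frac jm$ permutes
the $t_n$, taking $t_0$ to $t_j$ and $t_m$ to $t_{m+j}$, and it fixes $W$.
Hence, outside the finite zero set of $W$,
\[
\sum_{j=0}^{m-1}\big(\hat a^l\hat x-\hat b^l\hat z\big)\big(\omega+\tfrac jm\big)
=W(\omega)\sum_{n=0}^{2m-1}\frac{t_n(\omega)^l}{D_n(\omega)} .
\]
By Lagrange's formula, the last sum is the coefficient of $t^{2m-1}$ in the
polynomial of degree less than $2m$ that interpolates $t^l$ at the points
$t_n(\omega)$. For $l\leq2m-2$ that polynomial is $t^l$ itself, so the sum
vanishes. The claim now follows from \eqref{poisson}.
\end{proof}

\section{Conclusion}\label{conclusion}

We have proved that a low pass filter and a state in $X$ are determined by $2m$
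time levels on $m\Z$, using each assumption once. The number $2m$ makes the
interpolation possible, the condition $\hat x\neq0$ makes every value of
$\hat a$ visible, and the low pass condition assigns these values to their
frequencies. The same argument characterizes the states for which a low pass
filter can be identified, and an explicit example shows that the number of time
levels is optimal. All of our results concern exact samples. For perturbation
estimates and numerical methods for noisy data we refer to \cite{T17}.

\begin{thebibliography}{10}

\bibitem{ACKM25}
A.~Aldroubi, C.~Cabrelli, I.~Krishtal and U.~Molter,
\emph{Dynamical sampling: a survey}, arXiv:2511.10769, 2025.

\bibitem{ADK15}
A.~Aldroubi, J.~Davis and I.~Krishtal,
\emph{Exact reconstruction of signals in evolutionary systems via
spatiotemporal trade-off}, J. Fourier Anal. Appl. \textbf{21} (2015), 11--31;
arXiv:1312.3203.

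\bibitem{AK16}
A.~Aldroubi and I.~Krishtal,
\emph{Krylov subspace methods in dynamical sampling},
Sampl. Theory Signal Image Process. \textbf{15} (2016), 9--20; arXiv:1412.1538.

\bibitem{BH23}
R.~Beinert and M.~Hasannasab,
\emph{Phase retrieval and system identification in dynamical sampling via
Prony's method}, Adv. Comput. Math. \textbf{49} (2023), article 56;
arXiv:2103.10086.

\bibitem{CHWY26}
H.~Cai, L.~Huang, T.~Wang and J.~You,
\emph{Robust spectral recovery for dynamical sampling}, arXiv:2604.09477, 2026.

\bibitem{FR13}
S.~Foucart and H.~Rauhut,
\emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{KP24}
I.~A.~Krishtal and G.~E.~Pfander,
\emph{Prony's method in Banach modules}, arXiv:2403.18966, 2024.

\bibitem{LV09}
Y.~M.~Lu and M.~Vetterli,
\emph{Spatial super-resolution of a diffusion field by temporal oversampling in
sensor networks}, Proc. IEEE ICASSP, 2009, 2249--2252.

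\bibitem{S75}
G.~Szeg\H{o},
\emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\bibitem{T17}
S.~Tang,
\emph{System identification in dynamical sampling},
Adv. Comput. Math. \textbf{43} (2017), 555--580; arXiv:1502.02741.

\end{thebibliography}

\end{document}
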